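\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\w}{\mathbf{w}}

\title{A Short Analysis of Continual and Sliding Window\\ Private Empirical Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model that is retrained on a stream can leak more about a record each time that record is reused. Watson, Ghosh, Rozemberczki and Sarkar gave cumulative and sliding window algorithms for regularized empirical risk minimization that stay $\eps$-differentially private forever and are accurate on the latest training block. We give a short, self-contained proof of these guarantees. Privacy comes from one property shared by both schedules: two updates of the same size never share a record. Accuracy comes from one exponential moment, in which the tail of the privacy noise takes the place of Markov's inequality. The privacy theorems are recovered in full, with a smaller constant for the sliding window. The accuracy theorems are recovered with two corrections to the printed bounds, and we show by example that both corrections are needed.
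\end{abstract}

\section{Introduction}

Differential privacy (DP) limits how much the output of an algorithm can depend on any one record~\cite{DMNS}. This is hard to maintain when models are published again and again from overlapping data, because each use of a record adds to its privacy loss.

Watson, Ghosh, Rozemberczki and Sarkar~\cite{WGRS} showed that for regularized empirical risk minimization (ERM) the total loss can stay bounded. Their main result is that their cumulative and sliding window algorithms are $\eps$-DP over an infinite horizon (their Theorems 4.2 and 5.1) and have small excess risk on the block just used for training (their Theorems 4.3 and 5.2). Below, dotted theorem numbers and all algorithm numbers refer to~\cite{WGRS}.

Their proof treats each algorithm separately. For the sliding window it follows a record through three roles in consecutive passes: right of the base block, inside it, and left of it. The proof imports a privacy theorem for stochastic gradient descent (SGD), sequential and parallel composition, a tail bound for the noise, and Bernstein's inequality. We are not aware of a later proof.

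\paragraph{Our contributions.}
We analyze the same algorithms, with the same noise, without invoking any of those results. Two observations shorten the argument.

First, the passes and roles are unnecessary. If the stream is numbered from $1$ rather than $0$, the buckets of the sliding window are its maximal dyadic intervals, and a parity check shows that \emph{no interval is trained on twice}. A record therefore enters at most one update of each size in its whole lifetime. The cumulative schedule has the same property, so one sum handles both. This also lowers the sliding window bound from $\eps$ to $2\eps/3$.

Second, the sampling error needs no tail bound of its own. Conditioning on the data and using the exponential tail of the noise leaves a single exponential moment to estimate. This gives the confidence $1-e^{-\eta}$ stated in~\cite{WGRS}. The argument there intersects two events and so yields only $1-2e^{-\eta}$.

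The accuracy bounds printed in~\cite{WGRS} are false in two regimes: when the bound $M$ on the loss is large, and when a cumulative update averages over a block much longer than the minimum batch. Our bounds cover these regimes with corrected terms. For $M\le1$ and minimum-size batches they imply the printed ones. Appendix~\ref{app:proofs} contains all proofs, and Appendix~\ref{app:examples} the counterexamples.

\section{Related Work}

The stability of regularized minimizers goes back to Bousquet and Elisseeff~\cite{BE}. Chaudhuri, Monteleoni and Sarwate~\cite{CMS} used it for output perturbation, and our estimate of the noise tail is theirs. Wu et al.~\cite{Wu} extended output perturbation to SGD, using a recursion of Hardt, Recht and Singer~\cite{HRS}. Lemma~\ref{lem:stable} reproves these known sensitivity bounds. Comparing the densities of whole adaptive transcripts is the original method of Dwork et al.~\cite{DMNS}.

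Charging a record once per level of a binary tree is standard in continual counting~\cite{DNPR,CSS}, and Bolot et al.~\cite{Bolot} do so for window sums. Cummings et al.~\cite{CKLT} retrain at geometrically spaced times. The algorithms studied here, and the idea that fixed noise on doubling blocks gives a geometric series of privacy losses, belong to~\cite{WGRS}. What we add is that their sliding window also obeys the once-per-level count. The alternating index pattern behind this is familiar from Merkle tree traversal~\cite{Szydlo}.

For accuracy, we compare the regularized minimizer with a fixed model as in~\cite{WGRS}, which follows Kuzborskij and Orabona~\cite{KO}. Our moment estimate is of the usual Bernstein type. The conditioning step is an instance of the randomized Markov inequality of Ramdas and Manole~\cite{RM}, with the privacy noise as the source of randomness.

\section{Preliminaries}

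\textbf{Empirical risk minimization.}
Let $\W\subseteq\mathbb{R}^d$ be nonempty, closed and convex. Norms are Euclidean. For each record $z$, the loss $\ell(\cdot,z)$ is convex and $L$-Lipschitz on $\mathbb{R}^d$. Given $\lambda>0$ and a \emph{center} $g\in\mathbb{R}^d$, put
\[
 f_z(v)=\ell(v,z)+\lambda\norm{v-g}^2 .
\]
Fix $\gamma\in[\lambda,2\lambda]$. Each $f_z$ is $\gamma$-strongly convex, that is, $f_z-\frac\gamma2\norm{\cdot}^2$ is convex. We write
\[
 \eps'=\lambda\eps/\gamma\le\eps .
\]
The accounting in~\cite{WGRS} corresponds to $\gamma=\lambda$ and $\eps'=\eps$.

\subsection{Problem description}

Records $z_1,z_2,\dots$ arrive one at a time. Two streams are \emph{neighbors} if they differ in one position. An absent record can be represented by one with zero loss.

\begin{definition}[Differential privacy]
An algorithm is $\rho$-DP if, for any neighboring streams, the laws $P,P'$ of its entire output sequence satisfy $P(E)\le e^{\rho}P'(E)$ for every event $E$.
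\end{definition}

All the algorithms repeat a single operation.

\begin{definition}[Fit]
A \emph{fit} has a block $I$ of $n$ positions, a center $g$ and a scale $\sigma>0$. It outputs the model $\w=u+\nu$, where $\nu$ is fresh noise with density proportional to $e^{-\norm{\nu}/\sigma}$, and $u$ is computed in one of two ways.
\begin{itemize}
\item \emph{Exactly} (Algorithm 3): $u$ minimizes $F=\frac1n\sum_{i\in I}f_{z_i}$ over $\W$.
\item \emph{By SGD} (Algorithm 1), when each $f_z$ has a $\beta$-Lipschitz gradient: $u$ is the last iterate after $p\ge1$ full passes over $I$ of gradient steps projected onto $\W$. Step $t$ has size $1/\max(\beta,\gamma t)$. The order of the records is chosen independently of the data.
\end{itemize}
\end{definition}

The noise law and the step size, which~\cite{WGRS} abbreviates as $\mathrm{Lap}(\sigma)$ and $1/(\gamma t)$, are those of the algorithm it quotes from~\cite{Wu}. In a \emph{sequence of fits}, the blocks and scales are fixed in advance. Centers and SGD starting points may be any functions of the earlier noisy models.

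\subsection{Basic bounds and multi-resolution release}

\begin{definition}[Layered family]
A family of fits is \emph{layered with unit $b$} if its block sizes lie in $\{b,2b,4b,\dots\}$ and any two of its fits of equal size have disjoint blocks.
\end{definition}

\begin{theorem}\label{thm:privacy}
Publishing every model of a finite or infinite sequence of fits, with blocks $I_r$ and scales $\sigma_r$, is $\rho$-DP for
\begin{equation}\label{eq:cost}
 \rho=\sup_i\sum_{r:\,i\in I_r}\frac{2L}{\gamma\,|I_r|\,\sigma_r}.
\end{equation}
A layered family with unit $b$ and common scale $cL/(\lambda b\eps)$ contributes at most $4\eps'/c$ to each of these sums.
\end{theorem}

For example, multi-resolution release (Algorithm 2) fits each block $((m-1)2^jB,\,m2^jB]$ once, with scale $4L/(\lambda B\eps)$. It is layered with unit $B$, and hence $\eps$-DP.

For accuracy, suppose that the records of the block in question are i.i.d.\ copies of $z$. Write $\hat R(v)=\frac1n\sum_{i\in I}\ell(v,z_i)$ and $R(v)=\E\,\ell(v,z)$. Nothing is assumed about the rest of the stream.

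\begin{theorem}\label{thm:utility}
Fix $\w^*\in\W$ with $0\le\ell(\w^*,z)\le M$ for all $z$, and let $R_*=R(\w^*)$. For every $\eta>0$, with probability at least $1-e^{-\eta}$, an exact fit satisfies
\[
 \hat R(\w)-R_*\le\sqrt{\frac{2\eta MR_*}{n}}+\frac{M\eta}{2n}
 +\lambda\norm{\w^*-g}^2+Ld\sigma(\eta+\ln d).
\]
\end{theorem}

The utility statements in the next two sections use the setting of~\cite{WGRS}. The update is exact, its block is i.i.d., $\w^*\in\W$ is a global minimizer of $R$, and $0\le\ell\le M$ on $\W$. Nonnegativity is implicit in~\cite{WGRS}, whose bounds contain the square root of the risk.

\section{Continual cumulative updates}

Algorithm 4 has block parameters $B\ge b_0$. At each time $T=2^kB$ it takes the multi-resolution model of $(0,T]$ as its \emph{base model}. In the epoch that follows, it releases one \emph{update} at each time $t=T+mb_0<2T$ with $m\ge1$:
\begin{itemize}
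\item if $m$ is a power of two, it fits $(T,t]$, centered at the base model, and saves the result;
\item otherwise it fits $(t-b_0,t]$, centered at the last saved model.
\end{itemize}
Every update has scale $4L/(\lambda b_0\eps)$.

\paragraph{Privacy and Utility Guarantees.}

\begin{theorem}\label{thm:cum-privacy}
With the base models regarded as given inputs, the cumulative algorithm is $\eps$-DP. Together with all the multi-resolution models, it is $2\eps'$-DP.
\end{theorem}

The first assertion is Theorem 4.2, which also charges the base models separately. The second implies the joint bound $2\eps$ of~\cite{WGRS}. With $\gamma=2\lambda$, a choice that does not alter exact fits, the joint bound is $\eps$.

\begin{theorem}\label{thm:cum-utility}
Consider an update on $n=2^jb_0$ records whose center satisfies $\lambda\norm{\w^*-g}^2\le1/b_0$. With probability at least $1-e^{-\eta}$,
\[
 \hat R(\w)-R_*\le\sqrt{\frac{2\eta MR(g)}{n}}+\frac{M\eta}{2n}+\frac1{b_0}
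 +(\eta+\ln d)\frac{4dL^2}{\lambda b_0\eps}.
\]
\end{theorem}

Theorem 4.3 has the larger term $1.5M\eta/n$ in place of $M\eta/(2n)$. It also omits $M$ under the root and has $1/n$ in place of $1/b_0$. These last two differences are the corrections justified in Appendix~\ref{app:examples}.

\section{Sliding window model release}

Algorithm 5 splits a window of $(2^k-1)w_0$ records, $k\ge2$, into buckets of sizes $w_0,2w_0,\dots,2^{k-1}w_0$. It trains a chain of models from the largest bucket down to the smallest. In~\cite{WGRS} the movement of the buckets is specified through an example, so we write out the general rule.

\subsection{Sliding Window Algorithm}

Group the stream into cells of $w_0$ records, numbered from $1$. At step $s\ge0$ the window consists of cells $s+1,\dots,s+2^k-1$. The \emph{dyadic interval} of level $j$ and index $a$ is $\{a2^j,\dots,(a+1)2^j-1\}$. The buckets are the maximal dyadic intervals inside the window, so they partition it.

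To locate them, let $0\le j<k$ and $q=\lfloor s/2^j\rfloor$. The level-$j$ intervals inside the window have indices $q+1,\dots,q+2^{k-j}-1$. They merge in pairs $(2m,2m+1)$ into intervals of level $j+1$, leaving exactly one. The bucket of level $j$ therefore has index
\begin{equation}\label{eq:index}
 a_j(q)=\begin{cases}q+1,& q\text{ even},\\ q+2^{k-j}-1,& q\text{ odd}.\end{cases}
\end{equation}

At step $s$ the algorithm fits the buckets that are new, namely those with $2^j\mid s$, in decreasing order of $j$. Level $k-1$ gives the base model, with center $0$ and scale $6L/(\lambda2^{k-1}w_0\eps)$. Each lower level $j$ gives an update, centered at the current model of level $j+1$, with scale $12L/(\lambda w_0\eps)$. Whenever a level is refitted, so are all the levels below it. The model of level $0$ is released.

\paragraph{Example.}
For $k=3$ the buckets are as follows, with new fits in bold. Subtracting $1$ from every cell number gives exactly the five chains of Example 1 in~\cite{WGRS}.
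\begin{center}
\begin{tabular}{lccccc}
\toprule
 & $s=0$ & $s=1$ & $s=2$ & $s=3$ & $s=4$\\
\midrule
level 2 & \textbf{4--7} & 4--7 & 4--7 & 4--7 & \textbf{8--11}\\
level 1 & \textbf{2--3} & 2--3 & \textbf{8--9} & 8--9 & \textbf{6--7}\\
level 0 & \textbf{1} & \textbf{8} & \textbf{3} & \textbf{10} & \textbf{5}\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Privacy and Utility Guarantees.}

\begin{theorem}\label{thm:sw-privacy}
The sliding window algorithm is $(2\eps/3)$-DP, even if the models of all levels are published. In particular, it is $\eps$-DP.
\end{theorem}

\begin{theorem}\label{thm:sw-utility}
Consider a released model whose center satisfies $\lambda\norm{\w^*-g}^2\le1/w_0$. With probability at least $1-e^{-\eta}$, on its level-$0$ bucket,
\[
 \hat R(\w)-R_*\le\sqrt{\frac{2\eta MR_*}{w_0}}+\frac{M\eta/2+1}{w_0}
 +(\eta+\ln d)\frac{12dL^2}{\lambda w_0\eps}.
\]
\end{theorem}

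Theorem~\ref{thm:sw-privacy} strengthens Theorem 5.1. Theorem~\ref{thm:sw-utility} is Theorem 5.2 with $1.5M\eta$ lowered to $M\eta/2$ and the factor $M$ restored under the root.

\section{Conclusion}

Both algorithms are private because each record meets at most one update of each size. Their accuracy is a statement about a single fit, and one exponential moment proves it.

\textbf{Limitations.}
As in~\cite{WGRS}, the accuracy bounds concern one release at a time and require exact updates, while privacy also holds for SGD. We have not revisited the supplementary results of~\cite{WGRS} on SGD convergence, accuracy on older data, or subsampling.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Relevant Results}

For SGD we use a textbook fact: if $f$ is $\gamma$-strongly convex with $\beta$-Lipschitz gradient and $\alpha\ge\beta$, then $v\mapsto v-\nabla f(v)/\alpha$ is $(1-\gamma/\alpha)$-Lipschitz. For $f\in C^2$, the Jacobian is symmetric with eigenvalues in $[0,1-\gamma/\alpha]$. The general case follows by mollifying $f$.

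\begin{lemma}[\cite{BE,CMS,Wu}]\label{lem:stable}
Fix the center of a fit and, for SGD, its starting point and order. Changing one of its $n$ records moves $u$ by at most $2L/(\gamma n)$.
\end{lemma}

\begin{proof}
Primes refer to the changed block. Every difference $f_z-f_{z'}$ is $2L$-Lipschitz, because the penalties cancel.

For an exact fit, strong convexity makes both $F(u')-F(u)$ and $F'(u)-F'(u')$ at least $\frac\gamma2\norm{u-u'}^2$. Adding them gives
\[
 \gamma\norm{u-u'}^2\le(F-F')(u')-(F-F')(u)\le\frac{2L}{n}\norm{u-u'}.
\]

For SGD, let $\alpha_t=\max(\beta,\gamma t)$ and let $\delta_t$ be the distance between the two runs after step $t$. Let $\chi_t$ be $1$ if that step reads the changed record and $0$ otherwise. By the fact above, and since projection does not increase distances,
\[
 \alpha_t\delta_t\le(\alpha_t-\gamma)\delta_{t-1}+2L\chi_t\le\alpha_{t-1}\delta_{t-1}+2L\chi_t .
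\]
Summing from $\delta_0=0$ gives $\gamma pn\,\delta_{pn}\le\alpha_{pn}\delta_{pn}\le2Lp$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:privacy}}

\begin{proof}
Take streams that differ at position $i$, and fix the SGD orders. The first $m$ models have joint density
\[
 C_m\exp\Bigl(-\sum_{r\le m}\norm{\w_r-u_r}/\sigma_r\Bigr),
\]
where $C_m$ does not depend on the stream, and $u_r$ is determined by $\w_1,\dots,\w_{r-1}$ and the records in $I_r$. Evaluate the two densities at the same point $(\w_1,\dots,\w_m)$. All centers and starting points then agree, so $u_r=u_r'$ unless $i\in I_r$. By the triangle inequality and Lemma~\ref{lem:stable}, the logarithm of the ratio is at most $\sum_{r\le m}\norm{u_r-u'_r}/\sigma_r\le\rho$.

Integrating and averaging over the orders gives $P(E)\le e^\rho P'(E)$ for events that depend on finitely many models. The inequality survives monotone limits, so it holds for all events.

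In a layered family, position $i$ occurs at most once per size. The family therefore contributes at most
\[
 \sum_{j\ge0}\frac{2L}{\gamma2^jb}\cdot\frac{\lambda b\eps}{cL}=\frac{4\eps'}{c}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:utility}}

\begin{proof}
By the Lipschitz bound and $F(u)\le F(\w^*)$,
\begin{equation}\label{eq:compare}
 \hat R(\w)\le\hat R(u)+L\norm\nu\le\hat R(\w^*)+L\norm\nu+\lambda\norm{\w^*-g}^2 .
\end{equation}
Put $\kappa=Ld\sigma$, $h=M/(2n)$, $\tau=\kappa+h+\sqrt{R_*h/\eta}$ and $N=L\norm\nu-\kappa\ln d$.

In polar coordinates, $\norm\nu/\sigma$ has density proportional to $x^{d-1}e^{-x}$, which is that of a sum of $d$ independent unit exponentials. If $N>y\ge0$, one of these exceeds $\ln d+y/\kappa$, an event of probability at most $e^{-y/\kappa}$. Hence $\Pr[N>y]\le e^{-y/\tau}$ for every real $y$, the case $y<0$ being trivial.

Comparing power series gives $e^x\le1+x/(1-x/2)$ for $0\le x<2$. For $0\le\xi\le M$ we have $\xi/(2n\tau)\le h/\tau<1$, so $e^{\xi/(n\tau)}\le1+\xi/(n(\tau-h))$. Now condition on the records, apply the tail bound for $N$, and then use the independence of the records:
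\[
 \Pr\bigl[\hat R(\w^*)+N>y\bigr]
 \le\E\,e^{(\hat R(\w^*)-y)/\tau}
 \le e^{-y/\tau}\Bigl(1+\frac{R_*}{n(\tau-h)}\Bigr)^{n}
 \le\exp\Bigl(\frac{R_*}{\tau-h}-\frac y\tau\Bigr).
\]
The right side equals $e^{-\eta}$ at
\[
 y=R_*+\tau\eta+\frac{R_*h}{\tau-h}\le R_*+(\kappa+h)\eta+2\sqrt{R_*h\eta}.
\]
Substituting $\hat R(\w^*)+L\norm\nu\le y+\kappa\ln d$ into~\eqref{eq:compare} finishes the proof.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:cum-privacy} and~\ref{thm:cum-utility}}

\begin{proof}
Updates in different epochs have disjoint blocks. Within an epoch, each size above $b_0$ occurs at most once, and the blocks of size $b_0$ end at distinct points of $T+b_0\mathbb{Z}$. So the updates are layered with unit $b_0$. By Theorem~\ref{thm:privacy} with $c=4$, they contribute at most $\eps'\le\eps$, and so do the multi-resolution fits.

For utility, apply Theorem~\ref{thm:utility} with $\sigma=4L/(\lambda b_0\eps)$ and use $R_*\le R(g)$.
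\end{proof}

\subsection{Proof of Theorems~\ref{thm:sw-privacy} and~\ref{thm:sw-utility}}

\begin{proof}
Level $j$ is fitted once for each $q\ge0$, on the interval of index $a_j(q)$. By~\eqref{eq:index}, $a_j$ translates even numbers to odd numbers and odd numbers to even numbers, so it is injective. Thus the fits of any one level have disjoint blocks. The updates are therefore layered with unit $w_0$, and contribute at most $4\eps'/12=\eps'/3$ to~\eqref{eq:cost}. A position lies in at most one base block, which contributes $2\eps'/6=\eps'/3$. The total is at most $2\eps/3$.

For utility, apply Theorem~\ref{thm:utility} with $n=w_0$ and $\sigma=12L/(\lambda w_0\eps)$.
\end{proof}

The bound $\eps$ does not depend on the precise rule~\eqref{eq:index}. The proof in~\cite{WGRS} allows a record one base fit and two updates of each size, and for any such schedule~\eqref{eq:cost} is at most $\eps'/3+2\eps'/3\le\eps$.

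\section{The two corrections to the accuracy bounds}\label{app:examples}

This appendix is not needed for the proofs above. In our notation, the bound printed in Theorem 4.3 is
\begin{equation}\label{eq:printed}
 \sqrt{\frac{2\eta R(g)}{n}}+\frac{1.5M\eta+1}{n}+(\eta+\ln d)\frac{4dL^2}{\lambda b_0\eps},\qquad n=2^jb_0 .
\end{equation}
Theorem 5.2 has the same form with $n=b_0=w_0$, with $R_*$ for $R(g)$, and with $12$ for $4$. In both examples below, $d=\lambda=\eps=\eta=1$, $\W=[0,1]$ and $g=0$. The permitted failure probability is then $e^{-1}<0.37$.

\paragraph{The factor $M$.}
Let $z$ be a fair bit and $\ell(v,z)=100z$, with $L=1$ and $M=100$. Every model has risk $50$, so we may take $\w^*=g$. Let $n=b_0=w_0\to\infty$. Both printed bounds equal $10/\sqrt n+O(1/n)$, while $\sqrt n\,(\hat R(\w)-R_*)$ converges to a centered normal law with standard deviation $50$. The failure probability tends to $\Pr[\mathcal N(0,1)>0.2]>0.42$.

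\paragraph{The term $1/b_0$.}
Let $\ell(v,z)=|v-1|/10$ and $b_0=1$. Then $L=M=1/10$, $\w^*=1$, $R_*=0$ and $\lambda\norm{\w^*-g}^2=1/b_0$. For every block size, $u=1/20$. With probability $1/2$ we have $\nu\le0$, and then $\hat R(\w)\ge0.095$. But~\eqref{eq:printed} tends to $0.04$ as $j\to\infty$.

This example averages the loss over the block, as the privacy proof in~\cite{WGRS} requires. Algorithm 3 is printed with the factor $1/b_0$ before the sum. Keeping that factor for longer blocks amounts to replacing $\lambda$ by $\lambda b_0/n$ in the objective, and Theorem~\ref{thm:utility} then gives~\eqref{eq:printed} for every $j$ when $M\le1$. Under that reading, however, privacy fails. Take $\W=\mathbb{R}$ and $\ell(v,z)=Lzv$ with $z=\pm1$. Flipping a record shifts every update that contains it by $L/(\lambda b_0)=\sigma\eps/4$. When the noise in each such update points away from the shift, each adds $\eps/4$ to the logarithm of the density ratio. The number of updates that contain the first record of an epoch grows without bound.

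\end{document}
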